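# Universal measures and entropy of generalized billiards: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized billiard the walls stay in place but change the normal momentum of a particle at each collision. Pustyl'nikov and Deryabin proved that a Newtonian generalized billiard has a smooth positive invariant density, common to all actions of the walls, exactly when the classical billiard has a smooth positive first integral proportional to the normal momentum.

We give a short proof of this theorem for bounded domains with piecewise smooth boundary. It rests on one observation: a collision multiplies the Cartesian phase volume by the ratio of the outgoing and incoming normal momenta. The same ratio appears in relativistic mechanics, so the criterion holds there too. As an application we recover the linear growth of the Gibbs entropy in a relativistic ball, for fast particles starting near the centre. Here the action is either monotone, or periodic, heating on average and not in low-order resonance with the diameter.

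*Keywords:* generalized billiard, invariant measure, Gibbs entropy.

## 1. Introduction

Since Boltzmann and Poincaré [1], [2], an ideal gas has been pictured as a collection of independent particles bouncing in a vessel. Each particle performs a billiard motion in the sense of Birkhoff [3] and keeps its energy, so no heat is exchanged with the walls.

Generalized billiards, introduced by Pustyl'nikov [4], allow such an exchange. The boundary does not move, but a particle rebounds from it as it would from a wall with a prescribed normal velocity. This prescription is called the action of the boundary. In the Newtonian case, invariant measures were constructed for a parallelepiped in [4] and for a ball in [5]. Unbounded growth of energy in the relativistic case was studied in [6].

Pustyl'nikov and Deryabin [7] asked when a single smooth measure is invariant under all actions. Their main theorem says that this happens exactly when the classical billiard has a first integral $p^\nu F(p^\tau,\gamma)$. Here $p^\nu$ and $p^\tau$ are the normal and tangential momenta at the collision point $\gamma$. Their proof uses coordinates attached to the preceding collision. It factors the motion into four maps and quotes the Jacobian of the classical billiard map for one of them. It then differentiates the invariance condition with respect to the action and solves a differential equation. The converse is a separate substitution.

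We work in Cartesian coordinates and look at one boundary point only. The formula "base times height" gives the Jacobian of a collision (Proposition 2.1), and both directions of the theorem can be read off from it together (Theorem 3.1). These two short arguments are the whole proof. They use neither the billiard map nor a differential equation, and the density need only be continuous.

The rest of the paper contains applications. Among smooth convex domains with positively curved boundary, only ellipsoids carry such a measure. The planar case was deduced in [7] from the Birkhoff conjecture, which we do not need. In Section 5 we extend the criterion to relativistic billiards. In Section 6 we use the resulting invariant measure to reprove the entropy growth theorems of [7], under the same conditions on the action, the diameter and the initial data.

The tools are classical. The volume formula is Boltzmann's collision cylinder [1], and a general flux criterion for invariant volumes of impact systems is given by Clark and Bloch [8]. Three devices already occur in [7]: using the collision time as a coordinate, dividing the phase volume by a first integral, and testing invariance on constant actions. Rapidity is the standard variable for reflection from a moving wall; see, for example, [9].

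## 2. Collisions in a Newtonian generalized billiard

Let $\Pi\subset\mathbb R^d$, $d\ge2$, be a bounded domain with piecewise smooth boundary $\Gamma$, and let $\nu$ be the inward unit normal. A particle of unit mass has position $x$, momentum $p\neq0$ and velocity $v=p$.

By a *chord* we mean a free flight from wall to wall, with a given momentum, that meets $\Gamma$ transversally at a regular point at each end. As usual, we discard the null set of states that do not lie on chords. The remaining states $z=(x,p)$ form an open set $M$, the phase space.

At an end $\gamma$ of a chord write
$$p=w-u\nu\quad\text{(arrival)},\qquad p=w+u\nu\quad\text{(departure)},$$
with $w\in T_\gamma\Gamma$ and $u>0$. Thus $w=p^\tau$ and $u=|p^\nu|$. We call $(\gamma,w,u)$ the *data* of that end.

An *action* is a smooth function $P(t,\gamma)$. A chord arriving at time $t$ with data $(\gamma,w,u)$ is continued by the chord departing with data $(\gamma,w,u')$, where
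$$u'=u+P(t,\gamma).\tag{1}$$
If there is no such chord, for instance if $u'\le0$, the trajectory stops. The classical billiard is the case $P=0$.

Let $g$ be the shift along trajectories from time $s_0$ to time $s_1>s_0$. It is defined on the states that reach a point of $M$ at time $s_1$ after finitely many collisions. By transversality its domain is open and $g$ is smooth. It is injective, since (1) can be solved for $u$. Let $J$ be the absolute value of its Jacobian in the coordinates $(x,p)$.

**Proposition 2.1.** *The Jacobian $J$ is the product of the ratios $u'/u$ over the collisions between $s_0$ and $s_1$.*

**Proof.** Free flight $(x,p)\mapsto(x+sv,p)$ has Jacobian 1, and Jacobians multiply. So it suffices to treat one collision.

A free particle that is at $\gamma$ at time $t$ is, at a fixed time $s$, at the point $x=\gamma+(s-t)v$. Fix $p$ and vary $\gamma$ and $t$. Then $x$ sweeps out a cylinder with base $d\gamma$ and height $|v\cdot\nu|\,dt$, where $d\gamma$ is the area element of $\Gamma$. Since $dp=dw\,du$,
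$$dx\,dp=|v\cdot\nu|\;dt\,d\gamma\,dw\,du.\tag{2}$$

Apply this to the arriving chord with $s=s_0$, and to the departing chord with $s=s_1$. We obtain local coordinates $(t,\gamma,w,u)$ near $z$ and $(t,\gamma,w,u')$ near $gz$, in which $g$ changes only the last coordinate. Hence
$$J=\frac{|v'\cdot\nu|}{|v\cdot\nu|}\,\frac{\partial u'}{\partial u}.\tag{3}$$
The first factor is $u'/u$, and the second is 1 by (1). $\square$

## 3. The criterion for a universal measure

A measure $\mu$ on $M$ is *invariant* if $\mu(gS)=\mu(S)$ for every shift $g$ and every Borel subset $S$ of its domain. Following [7], we call it *universal* if it is invariant for every action. A *smooth* measure is one of the form $dx\,dp/I$ with $I$ smooth and positive.

A function $I$ on $M$ is a *first integral of the form* $p^\nu F(p^\tau,\gamma)$ if it is constant along each chord and
$$I=u\,F(w,\gamma)\quad\text{at both ends of each chord.}\tag{4}$$
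Since a specular reflection keeps $\gamma$, $w$ and $u$, this expresses the conservation of $uF(w,\gamma)$ by the classical billiard.

**Theorem 3.1** ([7, Theorem 3.1]). *The generalized billiard in $\Pi$ has a smooth universal measure if and only if the classical billiard in $\Pi$ has a smooth positive first integral of the form $p^\nu F(p^\tau,\gamma)$.*

*More precisely, for continuous $I:M\to(0,\infty)$, the measure $dx\,dp/I$ is universal if and only if $I$ is a first integral of this form.*

**Proof.** By the change of variables formula and continuity, $dx\,dp/I$ is invariant exactly when $I(gz)=J(z)I(z)$ for all $g$ and $z$. By Proposition 2.1, this means that $I$ is constant along chords and that at every collision
$$\frac{I_{\rm before}}{u}=\frac{I_{\rm after}}{u'}.$$

A collision joins only chords with the same $(\gamma,w)$. Conversely, any chord arriving with data $(\gamma,w,u)$ is joined to any chord departing with data $(\gamma,w,u')$ by some action, namely the constant $P=u'-u$.

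So the measure is universal exactly when $I$ is constant along chords and $I/u$ has the same value on all arriving and departing chords with given $(\gamma,w)$. (Almost every pair $(\gamma,w)$ has chords of both kinds to compare, and the remaining pairs follow by continuity.) Calling this value $F(w,\gamma)$, we get (4). $\square$

**Remarks.** 1. The proof is unchanged for continuous $I:M\to[0,\infty]$, since it only multiplies $I$ by positive numbers. Thus densities with zeros and integrals with zeros are covered too. An integral that changes sign is replaced by its absolute value.

2. The coordinates of [7] are $(\Delta,\gamma,p)$, where $\gamma$ is the starting point of the chord and $\Delta=|x-\gamma|$. They are smooth on $M$. Since $\Delta=|v|(s-t)$, formula (2) gives
$$dx\,dp=\frac{u}{|p|}\,d\Delta\,d\gamma\,dp.\tag{5}$$
In these coordinates the universal density is $1/(|p|F)$.

3. In a rectangular parallelepiped one can take $I=|p_1\cdots p_d|$. On the other hand, if the classical flow is ergodic on the energy levels, as for Sinai billiards, there is no smooth universal measure. Indeed, $I$ would be a positive continuous function of $|p|$, whereas (4) tends to zero as $u\to0$ with $w\ne0$ fixed.

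**Corollary 3.2.** *Let $\Pi$ be convex, with smooth boundary of positive curvature. A smooth universal measure exists if and only if $\Gamma$ is an ellipsoid.*

**Proof.** Let $\Gamma=\{x: Ax\cdot x=1\}$ with $A$ symmetric. For $\gamma,\gamma'\in\Gamma$ we have $(A\gamma+A\gamma')\cdot(\gamma'-\gamma)=0$. Hence the Joachimsthal integral $|A\gamma\cdot p|=u|A\gamma|$ has the same value at both ends of a chord, and Theorem 3.1 applies.

Conversely, suppose a smooth universal measure exists. Every triple $(\gamma,w,u)$ starts a chord, so $F=I/u$ is smooth and positive on all of $T\Gamma$. Apply (4) to the chord from $\gamma$ to $\gamma'$ with $p=\varepsilon(\gamma'-\gamma)$, divide by $\varepsilon$, and let $\varepsilon\to0$. The nonvanishing normal field $Y(\gamma)=F(0,\gamma)\nu(\gamma)$ then satisfies
$$Y(\gamma)\cdot(\gamma'-\gamma)=-Y(\gamma')\cdot(\gamma'-\gamma)\qquad(\gamma,\gamma'\in\Gamma).$$
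Arnold and Tabachnikov [10, Theorems 1 and 3] proved that a smooth closed strictly convex curve or hypersurface carrying such a field is an ellipse or an ellipsoid. $\square$

## 4. The measure and the Gibbs entropy in a ball

In a ball, $u$ and $|w|$ are the same at both ends of a chord. We may therefore regard them as functions on $M$ and take $I=u$. By (5), the universal measure is
$$\mu=\frac{dx\,dp}{u}=\frac{d\Delta\,d\gamma\,dp}{|p|},\tag{6}$$
in agreement with [7].

Let $\sigma=\varphi\mu$ be an initial probability distribution, and let $g$ be the shift from time $0$ to time $t$. We assume that $g$ is defined $\sigma$-almost everywhere. For a positive continuous function $\lambda$ on $M$, let $\psi_t$ be the density of $g_*\sigma$ with respect to $\lambda\mu$. The Gibbs entropy relative to $\lambda\mu$ is
$$H_\lambda(t)=-\int\psi_t\log\psi_t\;\lambda\,d\mu .$$
The following is a form of the calculation in [7, Theorem 4.2].

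**Proposition 4.1.** *If $H_\lambda(0)$ is finite and the integrand below is $\sigma$-integrable, then*
$$H_\lambda(t)-H_\lambda(0)=\int\log\frac{\lambda(gz)}{\lambda(z)}\,d\sigma(z).\tag{7}$$

**Proof.** The map $g$ is injective and preserves $\mu$, so $\psi_t(gz)=\varphi(z)/\lambda(gz)$. Hence $H_\lambda(t)=\int\log\big(\lambda(gz)/\varphi(z)\big)\,d\sigma$. Subtract the same identity at $t=0$. $\square$

For $\lambda=1$ this is Poincaré's theorem [2] that the entropy relative to an invariant measure is constant.

## 5. Collisions in a relativistic generalized billiard

Let $\Pi$ again be as in Section 2, and take the speed of light to be 1. Now $v=p/E$, where $E=\sqrt{1+|p|^2}$. An action is a smooth wall velocity $V(t,\gamma)$ along $\nu$, with $|V|<1$. Define the normal rapidity $\theta>0$ by
$$u=m\sinh\theta,\qquad E=m\cosh\theta,\qquad m=\sqrt{1+|w|^2}.$$

A Lorentz transformation along $\nu$ keeps $w$ and translates the signed rapidity. Passing to the frame of the wall, reflecting, and passing back gives
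$$w'=w,\qquad \theta'=\theta+a(t,\gamma),\qquad a=2\operatorname{artanh}V=\log\frac{1+V}{1-V}.\tag{8}$$
This is the law written in terms of velocities in [7, formula (10)]. As before, the trajectory stops if there is no departing chord with these data.

**Proposition 5.1.** *Proposition 2.1 and Theorem 3.1 hold without change for relativistic generalized billiards.*

**Proof.** The derivation of (3) used only that $v$ is a function of $p$. Here $|v\cdot\nu|=\tanh\theta$ and $\partial u'/\partial u=\cosh\theta'/\cosh\theta$. Therefore
$$J=\frac{\sinh\theta'}{\sinh\theta}=\frac{u'}{u}.$$
Since $a$ can be any real constant, any two values $u,u'>0$ are again joined by a constant action. The proof of Theorem 3.1 thus applies as it stands. $\square$

In particular, (6) is invariant for the relativistic billiard in a ball, and Proposition 4.1 holds for it.

**Remark.** Relativistic generalized billiards are described in [7] as dissipative. The invariance of (6) is compatible with trajectories approaching the speed of light, because $\mu$ is infinite. The entropies in [7] are taken relative to two other measures,
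$$\frac{d\Delta\,d\gamma\,dp}{|v|}=E\mu\qquad\text{and}\qquad d\Delta\,d\gamma\,dp=|p|\,\mu .$$
By (7), their increments are exactly the mean increments of $\log E$ and $\log|p|$.

## 6. Entropy growth in a relativistic ball

Let $\Pi$ be the ball $|x|<l/2$. We consider two kinds of action.

**(A)** The action is monotone: $V\ge V_0>0$.

**(B)** The action $V=V(t)$ has period 1, and $\bar a=\int_0^1a(t)\,dt>0$. Fix an integer $N\ge1$ such that $|a(s)-a(t)|\le\bar a/2$ whenever $|s-t|\le2/N$. The diameter $l$ is not a rational number with denominator less than $N$.

**Theorem 6.1** (cf. [7, Theorems 6.1–6.3]). *Assume (A) or (B), and let $\lambda=E$ or $\lambda=|p|$. There are constants $\delta>0$, $C_1>0$ and $C_2$ with the following property. If the initial density vanishes outside $U=\{|x|<\delta,\ |p|>1/\delta\}$ and $H_\lambda(0)$ is finite, then*
$$H_\lambda(t)\ge H_\lambda(0)+C_1t+C_2\qquad(t\ge0).$$

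**Proof.** Along a trajectory in the ball, $m$ is constant and $\theta$ changes only by the jumps (8). A chord has length $lu/|p|$, so its flight time is $\tau=luE/|p|^2$. Since $u\le|p|\le E$,
$$l\tanh\theta\le\tau\le l\coth\theta.\tag{9}$$

We first find $n\ge1$, $c>0$ and $\Theta\ge1$ such that any $n$ consecutive collisions, separated by flights with $\theta\ge\Theta$, raise $\theta$ by at least $c$. In case (A), take $n=\Theta=1$ and $c=2\operatorname{artanh}V_0$.

In case (B) we use Riemann sums, as in [7]. Choose an irreducible fraction $r/n$ with $n\ge N$ and $|l-r/n|<1/n^2$. It is $l$ itself if $l$ is rational, and a continued fraction convergent otherwise. By (9), there is $\Theta\ge1$ such that $\theta\ge\Theta$ implies $|\tau-r/n|<1/n^2$. The collision times $t_0,\dots,t_{n-1}$ then satisfy
$$|t_k-t_0-kr/n|<1/n.$$
The $n$ intervals of length $1/n$ starting at the points $t_0+kr/n$ tile $\mathbb R/\mathbb Z$. On the $k$-th of them, $a$ differs from $a(t_k)$ by at most $\bar a/2$. Integrating gives $\sum_k a(t_k)\ge n\bar a/2$, so we take $c=n\bar a/2$.

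Now choose $B\ge0$ with $a\ge-B$, and suppose that $\theta(0)\ge\Theta+nB$. During the first $n$ collisions $\theta$ stays at least $\Theta$, and after them it is at least $\theta(0)+c$. By induction, after $j$ collisions
$$\theta\ge\theta(0)+c\lfloor j/n\rfloor-nB\ge\Theta .$$
By (9), all flight times lie between $l/2$ and $2l$. So the trajectory exists for all $t\ge0$ and has at least $t/(2l)-1$ collisions by time $t$. Thus
$$\theta(t)-\theta(0)\ge C_1t-C,\qquad C_1=\frac{c}{2ln},\tag{10}$$
where $C$ does not depend on the trajectory.

The condition on $\theta(0)$ holds throughout $U$ if $\delta$ is small. Indeed, angular momentum is conserved along a chord, so $l|w|/2=|x\wedge p|\le\delta|p|$. Together with $1<\delta|p|$, this gives
$$\cosh\theta(0)\ge\frac{|p|}{m}\ge\frac{1}{\delta\sqrt{1+4/l^2}} .$$

Finally, for $\theta\ge1$,
$$me^\theta/4\le m\sinh\theta\le\lambda\le m\cosh\theta\le me^\theta .$$
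Hence the integrand in (7) differs from $\theta(t)-\theta(0)$ by at most $\log4$. For fixed $t$ it is bounded, since both the number of collisions and the jumps are bounded on $[0,t]$. It is defined almost everywhere on $U$, since the states that collide exactly at time $t$ form a null set by (2). The theorem follows from (7) and (10), with $C_2=-C-\log4$. $\square$
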